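\documentclass[conference,letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\def\e{\varepsilon}
\def\J{\mathcal{J}}
\def\Z{\mathbb{Z}}
\def\Ex{\mathbb{E}}
\def\Rb{R^{\mathrm{bal}}}
\allowdisplaybreaks

\title{Linear Programming Bounds for Binary Codes with Restricted Distances:\\
The Almost-Balanced Window Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which restrictions on the relative distances of a binary code lower the exponent of Delsarte's linear program. Fix $\delta\in(0,1/2)$ and a closed set $W\subseteq[\delta,1]$ of allowed relative distances. We prove that the LP exponent for $W$ equals the LP exponent for minimum distance $\delta$ \emph{if and only if} $W$ contains the almost-balanced window $[\delta,1-\delta]$. The ``if'' part is a short consequence of recent work of Salmon, and gives the exact LP exponent for almost-balanced codes. The ``only if'' part comes from a structure theorem: on the exponential scale, every nearly optimal LP solution is binomial throughout this window.

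We also study narrower windows $[\delta,\Delta]$. As $\Delta\to\delta$, the LP exponent tends to half the difference of the first MRRW bound and the Gilbert--Varshamov bound. As $\delta\to1/2$, we give a lower bound for all intermediate windows. It shows that for the window $[\delta,1/2]$ the LP overestimates the true rate by a constant factor.
\end{abstract}

\section{Introduction}

The rate-versus-distance problem asks for the largest asymptotic rate $R(\delta)$ of binary codes of length $n$ whose codewords are pairwise at Hamming distance at least $\delta n$. The Gilbert--Varshamov bound gives $R(\delta)\ge R_{GV}(\delta)=1-H(\delta)$, where $H$ is the binary entropy function. The main source of upper bounds is Delsarte's linear program~\cite{Delsarte}, whose exponent we write as $R_{LP}(\delta)$. McEliece, Rodemich, Rumsey and Welch~\cite{MRRW} showed that
\[
R_{LP}(\delta)\le R_{MRRW}(\delta)=H\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big),
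\]
and lower bounds on $R_{LP}$ were given in~\cite{Sam01,NS05}. The MRRW bounds were improved in 2026~\cite{OpenAI,AG26,GJL26}. Salmon~\cite{SalHalf,SalRate} then proved that $R_{LP}(\delta)$ equals an explicit function $\J(\delta)$.

Often more is known about a code than its minimum distance. A code is \emph{almost-balanced} if all its relative distances lie in $[\delta,1-\delta]$. Linear codes of this kind are the small-bias spaces of Naor and Naor~\cite{NN93}, and they include Ta-Shma's codes~\cite{TaShma}. Guruswami and Riazanov~\cite{GR21} asked how the LP bound for such codes compares with the usual one. They solved the LP in the Grey--Rankin range, and showed that its exponent $\Rb_{LP}(\delta)$ is at least $(R_{GV}(\delta)+R_{MRRW}(\delta))/2$. Finite-length LP bounds for codes with arbitrary given minimum and maximum distances appear in~\cite{HKL06,BDHSS}.

We study the question behind this comparison: \emph{which} information about the distances can the LP turn into a better rate bound? For $W\subseteq(0,1]$, let $R(W)$ be the largest asymptotic rate of codes with all relative distances in $W$, and let $R_{LP}(W)\ge R(W)$ be the exponent of the corresponding LP. For a \emph{window} $W=[\delta,\Delta]$ we write $R(\delta,\Delta)$ and $R_{LP}(\delta,\Delta)$. Our results have three parts.

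\begin{enumerate}
\item For every $\delta\in(0,1/2)$ and every closed $W\subseteq[\delta,1]$ we prove (Corollary~\ref{cor:iff}) that
\begin{equation}\label{eq:iff}
R_{LP}(W)=R_{LP}(\delta)\quad\Longleftrightarrow\quad W\supseteq[\delta,1-\delta].
\end{equation}
In particular $\Rb_{LP}=R_{LP}$ (Theorem~\ref{thm:bal}), while forbidding any interval inside $[\delta,1-\delta]$, however short, improves the optimal LP bound by an exponential factor. The reason is that all nearly optimal LP solutions are binomial on this window (Theorem~\ref{thm:rigid}). For $\delta\le\Delta<1-\delta$ the gain in rate is at least $c(\delta)(1-\delta-\Delta)^3$, where $c(\delta)>0$ (Theorem~\ref{thm:cubic}).

\item At the other extreme we prove (Theorem~\ref{thm:narrow}) that for every $\delta\in(0,1/2)$,
\[
\lim_{\Delta\downarrow\delta}R_{LP}(\delta,\Delta)=\frac{R_{MRRW}(\delta)-R_{GV}(\delta)}2 .
\]
As $\delta\to1/2$ this is $(\frac12-o(1))R_{MRRW}(\delta)$. So at large distances a bound on the maximum distance saves the LP at most a factor $2+o(1)$ in the rate, and this factor is sharp.

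\item As $\delta\to1/2$ we give a lower bound that interpolates between the two extremes (Theorem~\ref{thm:semi}). For example, $R_{LP}(\delta,\frac12)\ge(\frac34-o(1))R_{MRRW}(\delta)$. A standard rank argument gives $R(\delta,\frac12)\le(\frac e4+o(1))R_{MRRW}(\delta)$, so the LP is not tight for this window.
\end{enumerate}

The first part uses Salmon's results, quoted as Facts~\ref{fact:upper} and~\ref{fact:mass}. Given these, the implication $\Leftarrow$ in~\eqref{eq:iff} takes a few lines, and the new argument is for $\Rightarrow$. The other two parts do not depend on his work. We do not find the exact value of $R_{LP}(\delta,\Delta)$ for $\delta<\Delta<1-\delta$, and we do not decide whether the true rates $R(\delta,1-\delta)$ and $R(\delta)$ agree.

\section{Krawtchouk polynomials and the LP with restricted distances}

We write $\log$ for the logarithm to base $2$. For $u\in\{0,\dots,n\}$ put $\mu_u=2^{-n}\binom nu$ and $t=t(u)=1-2u/n$. Throughout, $\e=1-2\delta$, so the almost-balanced window is $|t|\le\e$. We use the standard estimates
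\begin{equation}\label{eq:binom}
\frac{e^{-nt^2}}{n+1}\le\frac{2^{-n(1-H(u/n))}}{n+1}\le\mu_u\le e^{-nt^2/2}.
\end{equation}
The Krawtchouk polynomial $K_j(x)=K^{(n)}_j(x)$ is the coefficient of $z^j$ in $(1-z)^x(1+z)^{n-x}$. For a distribution $\nu$ we write $\nu(F)=\sum_u\nu_uF(u)$. Then $\mu(K_iK_j)=0$ for $i\ne j$, and $\mu(K_j^2)=\binom nj$.

\begin{fact}\label{fact:K}
For integers $0\le j,u\le n$ we have $K_j(n-u)=(-1)^jK_j(u)$, $K_{n-j}(u)=(-1)^uK_j(u)$, $\binom nuK_j(u)=\binom njK_u(j)$, and $K_j(u)^2\le\binom nj/\mu_u$.
\end{fact}

Every function on $\{0,\dots,n\}$ expands as $F=\sum_{j=0}^n\widehat F_jK_j$, with $\widehat F_0=\mu(F)$. We call $F$ \emph{positive definite} if all $\widehat F_j\ge0$. Delsarte's program for the set $W$ is
\begin{equation}\label{eq:P}\tag{$\mathcal P_W$}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_ua_u\qquad\text{over }a_0,\dots,a_n\ge0\\
\text{subject to}\quad&\textstyle\sum_ua_uK_j(u)\ge0\quad(0\le j\le n),\\
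&a_0=1,\qquad a_u=0\quad(u\ge1,\ u/n\notin W).
\end{aligned}
\end{equation}
Its dual minimizes $F(0)$ over positive definite $F$ with $\widehat F_0=1$ and $F(u)\le0$ whenever $u/n\in W$. We denote the common optimum by $A_{LP}(n,W)$, so that $R_{LP}(W)=\limsup_n\frac1n\log A_{LP}(n,W)$.

Given a feasible solution of value $M$, we pass to the probability distribution $\pi_u=a_u/M$. Write $F\preceq G$ if $|\widehat F_j|\le\widehat G_j$ for all $j$. Since $\pi(K_j)\ge0$, and each product $K_iK_j$ is positive definite, we have the following.

\begin{fact}\label{fact:dom}
If $F\preceq G$ then $|\pi(F)|\le\pi(G)$. If $F\preceq G$ and $F'\preceq G'$ then $FF'\preceq GG'$.
\end{fact}

For instance, $e^{\lambda nt}=\sum_j\cosh^{n-j}(\lambda)\sinh^j(\lambda)K_j$, so $e^{\pm\lambda nt}\preceq e^{\lambda nt}$ for $\lambda\ge0$. The noise operator is $T_wF=\sum_jw^j\widehat F_jK_j$. If $F$ is positive definite, then $T_wF\preceq F$ for all \emph{complex} $w$ with $|w|\le1$.

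We call $F$ a \emph{density} if $F\ge0$ and $\mu(F)=1$. In that case $\Pr_F$ refers to the distribution $\mu_uF(u)$.

\begin{fact}\label{fact:noise}
Let $F$ be a density and $w\in[-1,1]$. Take a word whose weight has distribution $\Pr_F$, and flip its bits independently with probability $(1-w)/2$. The new weight has distribution $\Pr_{T_wF}$. Given the old value $t'$ of $t$, the new value has mean $wt'$. It deviates from this mean by $x$ or more in a given direction with probability at most $e^{-nx^2/2}$.
\end{fact}

Finally we recall Salmon's results. For $0<q<1$ let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $q$, and let $\mathbf K'$ be the integral of the first kind of modulus $\sqrt{1-q^2}$. The function $\J$ is given by
\[
\delta_+=\frac12-\frac{\mathbf E}\pi,\qquad
\delta_-=\frac12-\frac{\mathbf E-(1-q^2)\mathbf K}{\pi q},\qquad
\J(\delta_\pm)=\frac12\pm\frac1{\ln2}\left(\frac{\ln q}4+\frac{(1-q^2)\mathbf K\mathbf K'}{2\pi}\right).
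\]
By~\cite[Theorem~1.1]{SalRate}, $\frac1n\log A_{LP}(n,[\delta,1])\to\J(\delta)$. On $(0,1/2)$ the function $\J$ is continuous and strictly decreasing, with values in $(0,1)$. We need the two halves of his proof in the following form.

\begin{fact}[Salmon]\label{fact:upper}
Let $\delta\in(0,1/2)$ and $R>\J(\delta)$. There is $\Lambda>\e$ such that for all large $n$ some density $G$ has $G(0)\le2^{Rn}$, with both $G$ and $(t-\Lambda)G$ positive definite.
\end{fact}

Here $G$ is the kernel $Q_\rho$ from the proof of~\cite[Theorem~2.11]{SalHalf}, divided by its mean. It is applied through~\cite[Theorem~2.20]{SalHalf} to the optimal constructions of~\cite[Remark~1.2 and Section~5]{SalRate}.

\begin{fact}[Salmon]\label{fact:mass}
Let $\delta\in(0,1/2)$ and $0\le R<\J(\delta)$. There is $c>0$ such that for all large $n$, every positive definite $F$ with $\widehat F_0=1$ and $F(0)\le2^{Rn}$ satisfies $\sum_{u<\delta n}\mu_u|F(u)|\le e^{-cn}\mu(|F|)$.
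\end{fact}

This is~\cite[Lemmas~3.1 and~3.9]{SalRate}, with the threshold evaluated in Section~4 of that paper.

\section{LP bound for almost-balanced codes}

We start by showing that the LP gains nothing in the exponent from the balance condition.

\begin{thm}\label{thm:bal}
For every $\delta\in(0,1/2)$ we have $\frac1n\log A_{LP}(n,[\delta,1-\delta])\to\J(\delta)$. Thus $\Rb_{LP}(\delta)=R_{LP}(\delta)$.
\end{thm}

At $\delta=1/4$, for example, the value is $0.3495\ldots$, while the lower bound of~\cite{GR21} is $0.2716\ldots$. Since $\J$ is continuous, it does not matter how $\delta n$ is rounded.

\begin{IEEEproof}
The upper bound holds because $[\delta,1-\delta]\subseteq[\delta,1]$. For the lower bound, let $F$ be an optimal dual solution. As observed in~\cite[Lemma~1]{GR21}, the function $(F(u)+F(n-u))/2$ is also feasible and its value is no larger. So we may assume $F(u)=F(n-u)$.

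Since $\mu(F)=1>0$, the set where $F>0$ carries more than half of $\mu(|F|)$. This set lies outside the window. By symmetry, the weights $u<\delta n$ carry more than a quarter of $\mu(|F|)$. Fact~\ref{fact:mass} now gives $F(0)>2^{Rn}$ for every $0\le R<\J(\delta)$ and all large $n$.
\end{IEEEproof}

\section{Structure of nearly optimal solutions}

A random code of size $M$ has about $M\mu_u$ words at distance $u$ from a given codeword. In this section we show that every nearly optimal LP solution behaves in this way on the whole almost-balanced window, although the LP has no constraint on the maximum distance.

\begin{thm}\label{thm:rigid}
Let $\delta\in(0,1/2)$, $\omega\in(\delta,1-\delta)$ and $\xi>0$. There is $\gamma>0$ such that for all large $n$, every feasible solution for $W=[\delta,1]$ of value $M\ge2^{\J(\delta)n}e^{-\gamma n}$ satisfies
\begin{enumerate}
\item[(a)] $a_u\le e^{\xi n}M\mu_u$ for all $u$ with $\delta\le u/n\le1-\delta$;
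\item[(b)] $a_u\ge e^{-\xi n}M\mu_u$ for some $u$ with $|u/n-\omega|\le\xi$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:iff}
Let $\delta\in(0,1/2)$ and let $W\subseteq[\delta,1]$ be closed. If $W\supseteq[\delta,1-\delta]$ then $R_{LP}(W)=\J(\delta)$. Otherwise $R(W)\le R_{LP}(W)<\J(\delta)$.
\end{cor}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:bal} and monotonicity in $W$. In the second case $W$ misses some interval $[\omega-\xi,\omega+\xi]\subset(\delta,1-\delta)$, so no feasible solution of~\eqref{eq:P} satisfies~(b).
\end{IEEEproof}

For windows the same method gives a quantitative bound. We do not claim that its exponent $3$ is optimal.

\begin{thm}\label{thm:cubic}
For every $\delta\in(0,1/2)$ there is $c(\delta)>0$ such that
\[
R_{LP}(\delta,\Delta)\le\J(\delta)-c(\delta)(1-\delta-\Delta)^3\qquad\text{for all }\Delta\in[\delta,1-\delta].
\]
\end{thm}

Part~(a) of Theorem~\ref{thm:rigid} is in the spirit of the LP estimates for distance distributions in~\cite{ABL01}. Part~(b) resembles the Frankl--R\"odl theorem~\cite{FR87}, with the LP bound in place of $2^n$ and a short interval in place of a single distance.

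The plan is as follows. We build a positive definite density $V$ concentrated near $t=\e$, and consider the polynomial $\Phi(w)=\pi(T_wV)$. For real $w$ it measures the ratio $\pi_u/\mu_u$ near $t=w\e$. For complex $w$ in the unit disc, Delsarte's inequalities show that it is not large. Since $\Phi(0)=1$, it cannot be very small on a whole segment. This last step is familiar from Littlewood-type problems~\cite{BEK99}.

For the rest of the section fix $\delta$ and put $r=\J(\delta)\ln2\in(0,\ln2)$. Given $\gamma>0$, consider a feasible solution for $[\delta,1]$ of value $M\ge e^{(r-\gamma)n}$, with distribution $\pi$. Take $\Lambda$ and $G$ from Fact~\ref{fact:upper} with $G(0)\le e^{(r+\gamma)n}$. The length $n$ is always large in terms of all other parameters.

\begin{lem}\label{lem:binomial}
We have $\pi(G)\le e^{3\gamma n}$, and $\pi_u\le e^{4\gamma n}\mu_u$ whenever $|t(u)|\le\e$.
\end{lem}

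\begin{IEEEproof}
We have $\pi((t-\Lambda)G)\ge0$. Also $t\le\e$ on the support of $\pi$, except at $u=0$. Hence
\[
(\Lambda-\e)\,\pi(G)\le\pi\big((t-\e)G\big)\le G(0)/M\le e^{2\gamma n},
\]
which gives the first claim.

The constant coefficient of $(t-\Lambda)G$ is nonnegative, so $\mu(tG)\ge\Lambda$. Thus $\Pr_G[t>\e]\ge\Lambda-\e$, and some weight $v$ with $t(v)>\e$ has $\mu_vG(v)\ge(\Lambda-\e)/(n+1)$. Given $u$ with $|t(u)|\le\e$, put $w=t(u)/t(v)\in(-1,1)$. Apply the noise of Fact~\ref{fact:noise} to a word of weight $v$. The new weight is a sum of independent Bernoulli variables with integer mean $u$. So $u$ is its most likely value~\cite{Darroch}, and has probability at least $1/(n+1)$. It follows that
\[
\mu_u\,T_wG(u)\ge\frac{\Lambda-\e}{(n+1)^2},\qquad\text{while}\qquad\pi_u\,T_wG(u)\le\pi(T_wG)\le\pi(G).
\]
Dividing gives the second claim.
\end{IEEEproof}

The density $G$ has the right mean, but we have no bound on its lower tail. An exponential tilt supplies one at the price of increasing $G(0)$, and a little noise pays for this increase.

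\begin{lem}\label{lem:V}
Let $0<s\le\frac12$ and $\theta=\frac{rs}{8\ln(2/r)}$, so that $\theta\le s$. If $\gamma\le\theta/2$, there is a positive definite density $V$ with
\[
V(0)\le e^{rn},\qquad\pi_0V(0)\le e^{-2\theta n},\qquad\pi(V)\le e^{5\gamma n},\qquad{\Pr}_V[t\le\e-2s]\le e^{-\theta sn}.
\]
\end{lem}

\begin{IEEEproof}
Put $\rho=1-s$ and
\[
V=Z^{-1}e^{\theta n(t-\rho\e)}\,T_\rho G,
\]
where $Z$ is chosen so that $\mu(V)=1$. This is a positive definite density by Facts~\ref{fact:dom} and~\ref{fact:noise}. Under $T_\rho G$ the mean of $t$ is at least $\rho\e$, so $Z\ge1$ by Jensen's inequality. If $t\le\e-2s$ then $t-\rho\e\le-s$, which proves the tail bound.

Next let $Q(w)=T_wG(0)$. For $0\le w\le1$,
\[
Q(w)=\sum_u\mu_uG(u)(1+w)^{n-u}(1-w)^u\le e^{wn}.
\]
The polynomial $Q$ has nonnegative coefficients, so $\ln Q$ is a convex function of $\ln w$. Write $\rho=(r/2)^\alpha$. Then $s/\ln(2/r)\le\alpha\le1$, and
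\[
Q(\rho)\le Q(1)^{1-\alpha}Q(r/2)^\alpha\le e^{(r+\gamma-\alpha r/2)n}\le e^{(r+\gamma-4\theta)n}.
\]
Hence $V(0)\le e^{(r+\gamma-3\theta)n}$. As $\pi_0=1/M$ and $\gamma\le\theta/2$, this gives the first two bounds.

It remains to bound $\pi(V)$. Where $t\le\rho\e$ we have $V\le T_\rho G$, so these weights contribute at most $\pi(T_\rho G)\le\pi(G)\le e^{3\gamma n}$. The weights with $\rho\e<t\le\e$ contribute at most $e^{4\gamma n}\mu(V)=e^{4\gamma n}$ by Lemma~\ref{lem:binomial}. The weight $0$ contributes at most $1$.
\end{IEEEproof}

With this $V$, let $\Phi(w)=\pi(T_wV)$. By Fact~\ref{fact:dom} and Lemma~\ref{lem:V}, for all complex $|w|\le1$,
\begin{equation}\label{eq:Phi}
\Phi(0)=1,\qquad|\Phi(w)|\le e^{5\gamma n},\qquad\pi_0\,|T_wV(0)|\le e^{-2\theta n}.
\end{equation}
We combine this with a standard estimate, whose proof is given at the end of the section.

\begin{lem}\label{lem:two}
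Let $E$ be a closed segment or circular arc of positive length in the open unit disc. There is a constant $C_E$ such that every analytic $\Phi$ on the disc with $\Phi(0)=1$ and $|\Phi|\le B$ satisfies $\max_E|\Phi|\ge B^{-C_E}$. For $E=[-1+s,-1+2s]$ with $s\le\frac14$ one can take $C_E=C/s$, where $C$ is an absolute constant.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cubic}]
Let $\eta=1-\delta-\Delta$. By Theorem~\ref{thm:bal} we may assume $0<\eta\le\e$. Put $s=\eta/4$, take $\theta$ as in Lemma~\ref{lem:V}, and let $\gamma=\theta s^2/(10C+8)$. This is $\eta^3$ times a positive constant depending only on $\delta$. Suppose that a feasible solution for $[\delta,\Delta]$ has value at least $e^{(r-\gamma)n}$. Apart from $u=0$, its distribution is supported on $-\e+2\eta\le t\le\e$.

Let $w\in E=[-1+s,-1+2s]$. If $t'>\e-2s$, then $wt'\le-(1-2s)(\e-2s)\le-\e+\eta$. By Lemma~\ref{lem:V} and Fact~\ref{fact:noise},
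\[
{\Pr}_{T_wV}[t\ge-\e+2\eta]\le e^{-\theta sn}+e^{-\eta^2n/2}\le2e^{-\theta sn}.
\]
Together with Lemma~\ref{lem:binomial} and~\eqref{eq:Phi}, this gives $0\le\Phi(w)\le3e^{(4\gamma-\theta s)n}$ on $E$. But Lemma~\ref{lem:two} gives $\max_E\Phi\ge e^{-5C\gamma n/s}$. Since $4\gamma+5C\gamma/s\le\theta s/2$, the two bounds contradict each other for large $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Part~(a) is Lemma~\ref{lem:binomial}, once $4\gamma\le\xi$. For~(b), let $\tau=1-2\omega\in(-\e,\e)$. Fix $0<s<\min(\delta,\xi/2)$ with $|\tau|+6s<\e$. Let $E=[\tau/\e-s,\tau/\e+s]$, which lies in $(-1,1)$. Take $\theta$ and $V$ from Lemma~\ref{lem:V}; the value of $\gamma\le\theta/2$ is chosen last.

We have $V(0)\le2^{\J(\delta)n}$ and $\J(\delta)<\J(\delta-s)$. So Fact~\ref{fact:mass}, applied at $\delta-s$, shows that $\Pr_V[t>\e+2s]$ is exponentially small, at a rate depending only on $\delta$ and $s$. Lemma~\ref{lem:V} gives the same for the lower tail. If $|t'-\e|\le2s$ and $w\in E$, then $|wt'-\tau|\le3s$. By Fact~\ref{fact:noise} there is therefore $\lambda\in(0,\theta]$, \emph{independent of $\gamma$}, such that for all $w\in E$,
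\begin{equation}\label{eq:conc}
{\Pr}_{T_wV}\big[|t-\tau|>4s\big]\le e^{-\lambda n},\qquad{\Pr}_{T_{|w|}V}\big[t>|\tau|+4s\big]\le e^{-\lambda n}.
\end{equation}

Lemma~\ref{lem:binomial} says nothing about the weights with $t<-\e$. We control them by reflecting to positive $t$ with Fact~\ref{fact:dom}:
\begin{align*}
\pi\big(e^{-\lambda nt}\,T_wV\big)&\le\pi\big(e^{\lambda nt}\,T_{|w|}V\big)\\
&\le e^{\lambda n(|\tau|+4s)}e^{5\gamma n}+e^{\lambda n}e^{4\gamma n}e^{-\lambda n}+e^{\lambda n}e^{-2\theta n}
\le3e^{\lambda n(|\tau|+4s)+5\gamma n}.
\end{align*}
The three terms come from $t\le|\tau|+4s$, from $|\tau|+4s<t\le\e$, and from $u=0$. They use~\eqref{eq:Phi}, \eqref{eq:conc} and Lemma~\ref{lem:binomial}. Since $T_wV\ge0$ and $\e>|\tau|+6s$, the weights with $t<-\e$ contribute at most $3e^{(5\gamma-2\lambda s)n}$ to $\Phi(w)$.

The weights with $|t|\le\e$ and $|t-\tau|>4s$ contribute at most $e^{(4\gamma-\lambda)n}$, and $u=0$ contributes at most $e^{-2\theta n}$. Altogether, for $w\in E$,
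\[
0\le\Phi(w)\le\max_{|t(u)-\tau|\le4s}\frac{\pi_u}{\mu_u}+5e^{(5\gamma-2\lambda s)n}.
\]
By Lemma~\ref{lem:two}, $\Phi(w)\ge e^{-5C_E\gamma n}$ for some $w\in E$. Choose $\gamma$ so small that $5(C_E+1)\gamma<\min(2\lambda s,\xi)$. For large $n$ the maximum above is then at least $\frac12e^{-5C_E\gamma n}\ge e^{-\xi n}$. Finally, $|t(u)-\tau|\le4s$ means $|u/n-\omega|\le2s\le\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
Note that $B\ge1$, and that there is nothing to prove if $0\in E$. Otherwise let $h_E(z)>0$ be the harmonic measure of $E$ at $z$ in the disc slit along $E$. The two-constants theorem~\cite{Ransford} gives
\[
0=\ln|\Phi(0)|\le h_E(0)\ln\max_E|\Phi|+(1-h_E(0))\ln B,
\]
so $C_E=1/h_E(0)$ works.

Now let $E=[-1+s,-1+2s]$. The automorphism $z\mapsto\frac{z+1-s}{1+(1-s)z}$ of the disc sends $0$ to $1-s$, and sends $E$ to a segment containing $I=[0,\frac13]$. Hence $h_E(0)\ge h_I(1-s)$. By the maximum principle on the annulus $\frac12<|z|<1$, we have $h_I(z)\ge c\ln(1/|z|)$ there, for an absolute $c>0$. Thus $h_E(0)\ge cs$.
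\end{IEEEproof}

\section{LP bound for narrow windows}

An equidistant code has at most $n+1$ words. The LP nevertheless stays exponentially large as the window closes, and we can compute its limiting exponent.

\begin{thm}\label{thm:narrow}
For every $\delta\in(0,1/2)$, $\ \lim_{\Delta\downarrow\delta}R_{LP}(\delta,\Delta)=\frac12\big(R_{MRRW}(\delta)-R_{GV}(\delta)\big)$.
\end{thm}

The lower bound uses the Krawtchouk estimate behind Samorodnitsky's solution~\cite{Sam01}. The upper bound is another application of Lemma~\ref{lem:two}.

\begin{IEEEproof}
Put $\delta^\perp=\frac12-\sqrt{\delta(1-\delta)}$ and $R_{GV}=R_{GV}(\delta)$.

\emph{Lower bound.} Let $d$ be the even integer in $[\delta n,\delta n+2)$. Let $x_d$ be the smallest root of $K_d$; then $x_d/n\to\delta^\perp$~\cite{MRRW}. By Fact~\ref{fact:K}, $K_j(d)>0$ for $j<x_d$ and for $j>n-x_d$. For all other $j$ the same fact gives
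\[
|K_j(d)|\le\frac1N\binom nj,\qquad\text{where }N^2=\mu_d\binom n{\lfloor x_d\rfloor}.
\]
So $a_0=1$, $a_d=N$ is feasible for any fixed $\Delta>\delta$ and large $n$. It has the required exponent.

\emph{Upper bound.} Let $\Delta=\delta+\eta\le\frac12$, and take a feasible solution of value $1+N$ with $N>0$. Put $\nu_u=a_u/N$ for $u\ge1$, and $g_j=\nu(K_j)$. Feasibility, Fact~\ref{fact:K} and~\eqref{eq:binom} give
\begin{equation}\label{eq:gj}
g_j\ge-\frac1N\binom nj,\qquad g_j^2\le(n+1)\binom nj2^{nR_{GV}}.
\end{equation}
In the unit disc we can factor
\[
\Gamma(z)=\sum_jg_jz^j=f(z)^n\Psi(z),\qquad f(z)=(1-z)^\delta(1+z)^{1-\delta},\qquad\Psi(z)=\sum_u\nu_u\Big(\frac{1-z}{1+z}\Big)^{u-\delta n}.
\]

Fix $\kappa\in(\delta^\perp,\frac12)$ and let $\rho=\sqrt{\kappa/(1-\kappa)}<1$. On the circle $|z|=\rho$ we have $|1-z|^2+|1+z|^2=2(1+\rho^2)$. By the weighted AM--GM inequality,
\[
|f(z)|^2\le S^2:=2^{R_{GV}}(1+\rho^2),
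\]
with equality exactly when $|1-z|^2=2\delta(1+\rho^2)$. The condition $\kappa>\delta^\perp$ says that $(1-\rho)^2<2\delta(1+\rho^2)$. So equality holds somewhere on the circle, and $f(\rho)<S$.

Take any $\xi>0$ with $f(\rho)\le Se^{-2\xi}$, and an arc $E$ of the circle on which $|f|\ge Se^{-\xi}$. We have $\Psi(0)=1$, and $|\Psi|\le e^{O(\eta n)}$ on the disc of radius $(1+\rho)/2$. Apply Lemma~\ref{lem:two} to that disc. If $\eta$ is small in terms of $\delta,\kappa,\xi$, we obtain $z\in E$ with $|\Gamma(z)|\ge S^ne^{-3\xi n/2}$. On the other hand $\Psi(\rho)\le1$, so $\Gamma(\rho)\le S^ne^{-2\xi n}$. Since
\[
|\Gamma(z)|\le\Gamma(\rho)+2\sum_{j:\,g_j<0}|g_j|\rho^j,
\]
for large $n$ some $j$ has $g_j<0$ and $|g_j|\rho^j\ge S^ne^{-2\xi n}$. Put $p_j=\binom nj\kappa^j(1-\kappa)^{n-j}$. After squaring, the last inequality reads
\[
g_j^2\,p_j\ge\binom nj2^{nR_{GV}}e^{-4\xi n}.
\]
The second bound in~\eqref{eq:gj} now gives $p_j\ge e^{-4\xi n}/(n+1)$, so $|j/n-\kappa|\le2\sqrt\xi$ by Hoeffding's inequality. The first bound in~\eqref{eq:gj}, with $p_j\le1$, gives
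\[
N^2\le\binom nj2^{-nR_{GV}}e^{4\xi n}.
\]
Let $n\to\infty$, $\eta\to0$, $\xi\to0$ and $\kappa\to\delta^\perp$, in this order.
\end{IEEEproof}

\section{Lower bound on the LP bound for windows with large distances}

We now let $\e\to0$ and consider the window $\beta\e\le t\le\e$ for a fixed $\beta\in[-1,1)$. That is,
\[
\delta=\frac{1-\e}2,\qquad\Delta=\frac{1-\beta\e}2,\qquad R_{MRRW}(\delta)=(1+o(1))\frac{\e^2}4\log\frac1{\e^2}.
\]

\begin{thm}\label{thm:semi}
For every fixed $\beta\in[-1,1)$, as $\e\to0$,
\[
R_{LP}(\delta,\Delta)\ge\left(\frac12+\frac1\pi\int_\beta^1\sqrt{1-x^2}\,dx-o(1)\right)R_{MRRW}(\delta).
\]
\end{thm}

The constant is $1$ for the almost-balanced window and $\frac34$ for $\Delta=\frac12$. It tends to $\frac12$ as $\beta\to1$.

As in Navon and Samorodnitsky~\cite{NS05}, we satisfy the constraints of low degree by a choice of moments, and the remaining ones by an orthogonality estimate. Our moments come from a Gauss quadrature from which the nodes outside the window have been deleted. The nodes are not integers, so we also need a rounding lemma, which is proved at the end of the section.

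\begin{lem}\label{lem:round}
Let $m$ be large, and let $D$ be an integer with $\ln(m+1)\le D\le m/6400$. For every real $v_*$ there is a random variable $Y$ with values in $v_*+2\Z$ such that $|Y-m/2|\le40\sqrt{Dm}$, and the first $D$ moments of $Y$ are those of $\mathrm{Bin}(m,\frac12)$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:semi}]
Fix a small $\xi>0$, let $\e\le\xi/100$, and let $n$ be large. Put
\[
m=\lfloor\xi^2n\rfloor,\qquad n_1=n-m,\qquad k=\lfloor(1-100\xi)^2\e^2n/4\rfloor.
\]
In the variable $y=n_1-2x$, the polynomials $K_j^{(n_1)}(x)$ have positive leading coefficients. The roots $y_1<\dots<y_k$ of $K_k^{(n_1)}$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(n_1-i+1)}$, $1\le i<k$. So $y_k\le2\sqrt{kn}\le(1-100\xi)\e n$.

Let $\ell$ be the number of roots below $(\beta+100\xi)\e n$. Replacing the matrix entries by $\sqrt{in}$ moves each eigenvalue by $O(\xi^2\e n)$. The new eigenvalues are rescaled roots of a Hermite polynomial, which follow the semicircle law on $[-2\sqrt{kn},2\sqrt{kn}]$ as $k\to\infty$. Hence
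\[
\frac\ell k=\frac2\pi\int_{-1}^\beta\sqrt{1-x^2}\,dx+O(\xi),
\]
and in particular $\ell<k$.

Let $P(y)=\prod_{i\le\ell}(y-y_i)$. By a theorem of Cohn and Kumar~\cite[Theorem~3.1]{CK07}, such a product over the smallest roots of an orthogonal polynomial is a nonnegative combination of the monic orthogonal polynomials. So $P$ is a nonnegative combination of the $K_j^{(n_1)}$. Gauss quadrature gives weights $\lambda_i>0$ such that $\sum_i\lambda_ip(y_i)$ is the binomial mean of $p$ whenever $\deg p\le2k-1$. Let $X$ take the value $(n_1-y_i)/2$ with probability proportional to $\lambda_iP(y_i)$. This weight is zero for $i\le\ell$ and positive for $i>\ell$. By orthogonality,
\[
\Ex K_j^{(n_1)}(X)\ge0\qquad\text{for }j\le D:=2k-1-\ell.
\]

We have $k\le D\le\e^2n/2$, so Lemma~\ref{lem:round} applies. Given $X$, draw $Y$ from that lemma with $v_*=-X$, and put $U=X+Y$. Then $U$ is an even integer. Since $|m-2Y|\le80\xi\e n$, we have $\beta\e\le t(U)\le\e$. The generating function gives
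\[
K_j^{(n)}(X+Y)=\sum_{i=0}^jK_{j-i}^{(n_1)}(X)\,K_i^{(m)}(Y),
\]
and $\Ex[K_i^{(m)}(Y)\mid X]=0$ for $1\le i\le D$. Therefore $\Ex K^{(n)}_j(U)\ge0$ for $j\le D$. As $U$ is even, the same holds for $j\ge n-D$. For the remaining $j$, Fact~\ref{fact:K} and~\eqref{eq:binom} give
\[
|\Ex K^{(n)}_j(U)|\le\frac1N\binom nj,\qquad\text{where }N^2=\binom nD\frac{e^{-\e^2n}}{n+1}.
\]
So $a_0=1$ and $a_u=N\Pr[U=u]$ for $u\ge1$ is a feasible solution. Its exponent is at least $\frac12H(D/n)-O(\e^2)$, which is
\[
\Big(1-\frac\ell{2k}-O(\xi)-o(1)\Big)\frac{\e^2}4\log\frac1{\e^2}.
\]
Letting $\xi\to0$ completes the proof.
\end{IEEEproof}

For $\beta\ge0$ these LP solutions are exponentially larger than any code.

\begin{cor}\label{cor:gap}
For every fixed $\beta\in[0,1)$ there is $c>0$ such that $R_{LP}(\delta,\Delta)\ge(1+c)R(\delta,\Delta)$ for all small $\e$. One can take $c\to\infty$ as $\beta\to1$.
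\end{cor}

\begin{IEEEproof}
We use Alon's rank argument~\cite{Alon09}, with Chebyshev polynomials as in~\cite{Barvinok}. Let $h=(1-\beta)\e/2$ and $k=\lceil(1+\sqrt\e)eh^2n/4\rceil$. Let $p$ be the Chebyshev polynomial of degree $k$ for the interval $[\beta\e,\e]$. Then $|p|\le1$ on this interval, and $p(1)\ge\frac12((2-O(\e))/h)^k$. So $p(1)^2\ge2B$ for small $\e$ and large $n$, where $B=(en/k)^k$.

For a code of size $N$ in the window, apply $p$ to each entry of the matrix $(1-2d(x,y)/n)_{x,y}$. Each row is then a polynomial of degree at most $k$ on the cube, so the rank is at most $B$. The rank of a symmetric matrix is at least its squared trace divided by the sum of its squared entries. This gives $1/B\le1/N+1/p(1)^2$, so $N\le2B$. Hence
\[
R(\delta,\Delta)\le\Big(\frac e4(1-\beta)^2+o(1)\Big)R_{MRRW}(\delta).
\]
For $\beta\in[0,1)$ the constant in Theorem~\ref{thm:semi} is at least $\max(\frac12,\frac34-\frac\beta\pi)$, which exceeds $\frac e4(1-\beta)^2$.
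\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
Extend the binomial distribution to real $v$ by Cauchy's formula,
\[
b(v)=\frac{2^{-m}\,m!}{\Gamma(v+1)\Gamma(m-v+1)}=\frac1{2\pi}\int_{-\pi}^\pi\cos^m(\phi/2)\,e^{i(v-m/2)\phi}\,d\phi,
\]
where $\Gamma$ now denotes the gamma function. For $s>0$ the reflection formula gives
\begin{equation}\label{eq:outside}
|b(-s)|=|b(m+s)|=2^{-m}\frac{|\sin\pi s|}{\pi s}\prod_{i=1}^m\frac i{i+s}\le\Big(2+\frac{2s}m\Big)^{-m}.
\end{equation}
Let $p$ be a polynomial of degree at most $D$. Then $p(v)b(v)=O(v^{-2})$. The Fourier transform of $pb$ is continuous and vanishes outside $(-\pi,\pi)$, because $\cos^m(\phi/2)$ vanishes to order $m>D$ at $\pm\pi$. Poisson summation, over $\Z$ and over $v_*+2\Z$, therefore gives
\begin{equation}\label{eq:poisson}
\Ex\,p\big(\mathrm{Bin}(m,\tfrac12)\big)=\int p(v)b(v)\,dv=2\sum_{v\in v_*+2\Z}p(v)b(v).
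\end{equation}

Put $L=\sqrt{Dm}$, so that $80D\le L\le m/80$. Let $I$ be the set of $v\in v_*+2\Z$ with $|v-m/2|\le40L$. By Farkas' lemma it suffices to show that~\eqref{eq:poisson} is nonnegative whenever $p\ge0$ on $I$.

Choose $D+1$ points $v_0,\dots,v_D$ of $I$ within distance $L$ of $m/2$, equally spaced with spacing in $[L/D,L/D+2)$. Let $A=\max_ip(v_i)\ge0$. On $[0,m]\supseteq I$ the function $b$ is positive, symmetric and log-concave, so it decreases with $|v-m/2|$. Comparing with neighbouring integers and using~\eqref{eq:binom}, we get
\[
b(v_i)\ge\frac{e^{-4(L+1)^2/m}}{m+1}\ge e^{-6D}.
\]
Hence $\sum_{v\in I}p(v)b(v)\ge Ae^{-6D}$.

Now let $|v-m/2|=xL$ with $x>40$. Lagrange interpolation at the $v_i$ gives
\[
|p(v)|\le A\,\frac{2^D(2xL)^D}{D!\,(L/D)^D}\le A(4ex)^D.
\]
If $v\in[0,m]$, then~\eqref{eq:binom} gives $b(v)\le e^{-2(xL-1)^2/m}\le e^{-x^2D}\le x^{-4D}$. Otherwise~\eqref{eq:outside} and Bernoulli's inequality give $|b(v)|\le(1+2xL/m)^{-m}\le x^{-2L}\le x^{-4D}$. On each side of $m/2$ the values of $x$ are spaced $2/L$ apart. So the sum of $|p(v)b(v)|$ over $v\in(v_*+2\Z)\setminus I$ is at most
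\[
A\,(2+40L)\Big(\frac{4e}{40^3}\Big)^D\le A\,e^De^{-8D}\le Ae^{-6D}.
\]
Thus~\eqref{eq:poisson} is nonnegative.
\end{IEEEproof}

\end{document}
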